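# A Sharp Skewness Breakpoint for One-Bit Matching in Independent Component Analysis with Nearly Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Chiu, and Xu (2004) proved that, with unskewed model densities, matching the kurtosis signs of models and sources makes every global maximum of a truncated likelihood for independent component analysis (ICA) a separating solution. We determine how far this extends to the exact population likelihood, for smooth models, prewhitened data, and sources that are normalized sums of sufficiently many independent, identically distributed terms with finite moments. Only skewness and kurtosis matter in this regime, but the truncation omits a squared-skewness term as large as the term it keeps. For a class of symmetric models containing every strictly positive supergaussian model of the original proof, identically distributed supergaussian sources have a sharp breakpoint in the ratio of kurtosis to squared skewness. Above it, every global maximum separates all the sources. Below it, with $n\ge6$ sources, no output of any global maximum draws more than $1/2+1/n^2$ of its power from one source. We compute the maximum of the limiting objective exactly. It is attained by a matrix built from Legendre polynomials or, past a second breakpoint, by a discrete Hilbert transform. Finally, among pairs of models whose kurtosis weights have the right signs, we characterize those for which one-bit matching holds for all such sources.

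## 1 Introduction

In independent component analysis (ICA), independent sources $\mathbf s=(s_1,\dots,s_n)^T$ are to be recovered from a linear mixture. After prewhitening, the outputs are

$$\mathbf y=\mathbf R\mathbf s,\qquad \mathbf R=(r_{ij})\in O(n),\tag{1.1}$$

and separation means that $\mathbf R$ is a signed permutation matrix. Given model densities $p_i=e^{f_i}$, the infomax and likelihood approaches (Bell & Sejnowski, 1995; Cardoso, 1997) maximize

$$\mathcal L(\mathbf R)=\sum_{i=1}^n E f_i(y_i).\tag{1.2}$$

The one-bit-matching conjecture (Xu, Cheung, & Amari, 1998) asserts that the models need only have the same kurtosis signs as the sources. Liu, Chiu, and Xu (2004) replaced the densities by Gram-Charlier series truncated at the kurtosis. For unskewed models this turns equation 1.2 into

$$K(\mathbf R)=\sum_{i,j}k_i\nu_jr_{ij}^4,\tag{1.3}$$

where $\nu_j$ is the kurtosis of source $j$ and $k_i$ is a weight determined by model $i$. They showed that sign matching makes the global maxima of $K$ separating. Source skewness drops out of equation 1.3 altogether. Their experiments examined model skewness as a cause of breakdown.

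Later work turned to the local maxima of $K$ (Ma, Liu, & Xu, 2005; Xu, 2007; for equal weights, Jin, 2026). For the exact likelihood, local stability is known to depend on a nonlinear moment rather than on the kurtosis sign (Amari, Chen, & Cichocki, 1997; Hyvärinen & Oja, 1998; Forré, 2026). No fixed nonlinearity suits all sources (Mathis & Douglas, 2002), and spurious maxima have been observed under sign matching (Ge & Ma, 2010). These results exclude the conjecture for arbitrary sources. They do not say whether it holds where the truncation should be most accurate, near the gaussian, or what the global maximum is when it fails.

This letter answers both questions for sources obeying a central limit scaling. The argument has three stages. First, we expand the exact likelihood and recover the omitted squared-skewness term. Second, an identity on $O(n)$ gives a sharp threshold for global separation in every dimension. Third, for identically distributed sources below the threshold, we prove a lower bound on a cubic-tensor cost and construct matrices attaining it for every $n\ge6$. The failure is complete: the optimum jumps from separating every source to separating none. We then characterize the pairs of models that avoid the failure. A common nonzero skewness weight turns out to help.

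The expansion is of classical Edgeworth type (Götze & Hipp, 1978), and the use of the invariant norm of a cumulant tensor follows Comon (1994). The local instability in theorem 1 is an expanded form of the known stability condition. To our knowledge, the global half of theorem 1, the exact solution in theorem 2, and the characterization in theorem 3 are new.

Section 2 proves the breakpoint theorems. Section 3 applies them to particular models and treats skewed models. Section 4 concludes.

## 2 Theorems on the Breakpoint of One-Bit Matching

Let $X_1,\dots,X_n$ be independent, with mean zero, variance one, all moments finite, skewness $\gamma_j$, and (excess) kurtosis $\nu_j$. Every pair with $\nu_j>\gamma_j^2-2$ can occur. The sources are

$$s_j=\varepsilon\sum_{t=1}^N X_j^{(t)},\qquad \varepsilon=N^{-1/2},\tag{2.1}$$

where the $X_j^{(t)}$ are independent copies of $X_j$. Thus $s_j$ has skewness $\varepsilon\gamma_j$ and kurtosis $\varepsilon^2\nu_j$, and its higher cumulants are $O(\varepsilon^3)$. Standardized Poisson and gamma variables of mean or shape $N$ are examples. We write $\mathcal L_N$ for equation 1.2. Here $N$ is not a sample size. "For large $N$" means for all $N$ beyond a bound depending on the models and on $X_1,\dots,X_n$.

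Every log-density $f$ is assumed smooth, with $f$ and each of its derivatives growing at most polynomially. With $Z$ standard gaussian and $H_m$ the Chebyshev-Hermite polynomials, put

$$a=\frac{E[H_3(Z)f(Z)]}{6},\qquad k=\frac{E[H_4(Z)f(Z)]}{24},\qquad l=\frac{E[H_6(Z)f(Z)]}{72}.\tag{2.2}$$

Recall that $E[H_m(Z)f(Z)]=Ef^{(m)}(Z)$. A symmetric model has $a=0$. For the models of Liu et al. (2004), $k$ is their weight in equation 1.3.

**Lemma 1.** *Let $\Gamma_i=\sum_j\gamma_jr_{ij}^3$, $A=\sum_ia_i\Gamma_i$, and $G=K+\sum_il_i\Gamma_i^2$. Then*

$$\mathcal L_N=\sum_iEf_i(Z)+\varepsilon A+\varepsilon^2G+\mathcal E_N,\tag{2.3}$$

*where $\mathcal E_N$ and its first two derivatives on $O(n)$ are $O(\varepsilon^3)$. Every signed permutation is a critical point of $\mathcal L_N$, $A$, $G$, and $\mathcal E_N$.*

**Proof.** Let $F$ be smooth on $\mathbb R^n$ with polynomially bounded derivatives, and let $\mathbf Z$ be a standard gaussian vector. Define the commuting operators $UF(\mathbf x)=EF(\mathbf x+\varepsilon\mathbf X)$, $VF(\mathbf x)=EF(\mathbf x+\varepsilon\mathbf Z)$, and $\Delta=U-V$. Taylor's formula gives

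$$\Delta F=\varepsilon^3\mathcal D_3F+\varepsilon^4\mathcal D_4F+O(\varepsilon^5),\qquad \mathcal D_3=\tfrac16\sum_j\gamma_j\partial_j^3,\quad \mathcal D_4=\tfrac1{24}\sum_j\nu_j\partial_j^4.$$

The remainder and each of its derivatives are bounded by $\varepsilon^5$ times a polynomial. For $N\ge3$,

$$U^N=V^N+NV^{N-1}\Delta+\binom N2V^{N-2}\Delta^2+\sum_{m=0}^{N-3}\binom{m+2}2V^mU^{N-3-m}\Delta^3 .$$

Apply this to $F$ and evaluate at the origin. Sums of at most $N$ independent terms $\varepsilon\mathbf X$ or $\varepsilon\mathbf Z$ have moments bounded uniformly in $N$. The last sum is therefore $O(N^3\varepsilon^9)=O(\varepsilon^3)$. Replacing $V^{N-1}$ or $V^{N-2}$ by $V^N$ changes an expectation by $O(\varepsilon^2)$. Hence

$$EF(\mathbf s)=E\left[\left(1+\varepsilon\mathcal D_3+\varepsilon^2\mathcal D_4+\tfrac12\varepsilon^2\mathcal D_3^2\right)F\right](\mathbf Z)+O(\varepsilon^3).\tag{2.4}$$

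The choice $F(\mathbf x)=\sum_if_i((\mathbf{Rx})_i)$ gives equation 2.3. Equation 2.4 is linear in $F$ and applies uniformly to the first two derivatives of this $F$ in $\mathbf R$, which gives the derivative bounds.

At a signed permutation, the derivatives of $\mathcal L_N$ are linear combinations of $E[f_i'(y_i)y_h]=0$, $i\ne h$. Each $r_{ij}^3$ and $r_{ij}^4$ also has zero derivative on $O(n)$ there. ∎

The term $l_i\Gamma_i^2$ is the one missing from equation 1.3. To pass from the expansion to the exact likelihood, define

$$\delta_j=1-\sum_ir_{ij}^4,\qquad \delta=\sum_j\delta_j .$$

The function $\delta$ is nonnegative and vanishes exactly at the signed permutations.

**Lemma 2.** *Let $\Psi$ be continuous on $O(n)$, with $\Psi\ge c\delta$ for some $c>0$ and with nonempty zero set $\mathcal P$. Suppose that for large $N$ there is a number $M_N$ such that*

$$\varepsilon A+\varepsilon^2G\le M_N-\varepsilon^2\Psi,$$

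*with equality on $\mathcal P$. Then for large $N$, every global maximizer of $\mathcal L_N$ lies in $\mathcal P$.*

**Proof.** If $r$ is an entry of largest modulus in column $j$, then $\delta_j\ge1-r^2\ge1-|r|$. So $\|\mathbf R-\Pi\|^2\le2\delta(\mathbf R)$ near any signed permutation $\Pi$, in the Frobenius norm. By compactness, $\Psi\ge c'\operatorname{dist}(\cdot,\mathcal P)^2$ on $O(n)$ for some $c'>0$.

Let $\Pi\in\mathcal P$ be nearest to $\mathbf R$. Lemma 1 gives $|\mathcal E_N(\mathbf R)-\mathcal E_N(\Pi)|\le C\varepsilon^3\|\mathbf R-\Pi\|^2$. Therefore

$$\mathcal L_N(\mathbf R)\le\mathcal L_N(\Pi)-(c'\varepsilon^2-C\varepsilon^3)\|\mathbf R-\Pi\|^2,$$

and the claim follows. ∎

Next introduce the third cumulant tensor of $\mathbf{RX}$ and two parts of its squared norm:

$$T_{ihm}=\sum_j\gamma_jr_{ij}r_{hj}r_{mj},\qquad S=\sum_iT_{iii}^2=\sum_i\Gamma_i^2,\qquad D=\sum\nolimits' T_{ihm}^2.\tag{2.5}$$

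A primed sum always runs over ordered triples of distinct indices.

**Lemma 3.** *For every $\mathbf R\in O(n)$,*

$$0\le 2\Big(\sum_j\gamma_j^2-S\Big)=3\sum_j\gamma_j^2\delta_j-D.\tag{2.6}$$

*If all outputs use the same model and $\eta_j=k\nu_j+\frac32l\gamma_j^2$, then*

$$G(\mathbf I)-G(\mathbf R)=\sum_{j<j'}(\eta_j+\eta_{j'})\sum_ir_{ij}^2r_{ij'}^2-\frac l2D.\tag{2.7}$$

**Proof.** Orthogonality gives

$$\sum_j\gamma_j^2=\|T\|^2=S+3\sum_{i\ne h}T_{iih}^2+D,\qquad \sum_hT_{iih}^2=\sum_j\gamma_j^2r_{ij}^4 .$$

These imply equation 2.6. Consequently

$$G(\mathbf I)-G(\mathbf R)=k\sum_j\nu_j\delta_j+l\Big(\sum_j\gamma_j^2-S\Big)=\sum_j\eta_j\delta_j-\frac l2D.$$

Now substitute $\delta_j=\sum_{j'\ne j}\sum_ir_{ij}^2r_{ij'}^2$. ∎

For the rest of this section, all outputs use one model satisfying

$$a=0,\qquad k>0>l,\qquad\text{and we put}\quad \theta=-\frac{3l}{2k}>0.\tag{2.8}$$

Section 3.1 verifies these conditions for several standard models.

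**Theorem 1.** *Assume equation 2.8 and $n\ge2$.*

1. *If $\nu_j+\nu_{j'}>\theta(\gamma_j^2+\gamma_{j'}^2)$ for all $j\ne j'$, then for large $N$ every global maximizer of $\mathcal L_N$ is a signed permutation.*
2. *If the reverse strict inequality holds for one pair, then for large $N$ no signed permutation is even a local maximizer.*

**Proof.** We have $\eta_j=k(\nu_j-\theta\gamma_j^2)$, and $G$ takes the same value at all signed permutations. In case 1, equation 2.7 shows that lemma 2 applies with $\Psi=G(\mathbf I)-G$.

In case 2, start from any signed permutation and rotate the two offending sources by an angle $\phi$. Then $D=0$, and $G$ increases by $-2(\eta_j+\eta_{j'})\sin^2\phi\cos^2\phi$. By lemma 1, $\mathcal L_N$ has zero first derivative and, for large $N$, positive second derivative along this curve at $\phi=0$. ∎

For identically distributed sources with $\gamma\ne0$, the breakpoint is thus $\rho=\theta$, where $\rho=\nu/\gamma^2$. We now find the optimum for $0<\rho<\theta$. The kurtosis signs are still matched throughout this range. Put

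$$\mu=\frac{\theta-\rho}{2\rho},\qquad \sigma=\frac1{1+\mu(n-1)(n-2)},\qquad \rho_n=\frac{n-2}{3n}\,\theta.\tag{2.9}$$

From here to the end of the section, $T$, $\Gamma_i$, $S$, and $D$ are computed with all $\gamma_j$ replaced by 1. Two kinds of orthogonal matrices will appear.

- **Type I.** One row is $\pm n^{-1/2}(1,\dots,1)$, every other row has $\Gamma_i=0$, and $D=0$.
- **Type II.** After changing the signs of some rows, every row sums to 1, every $\Gamma_i$ equals $\sigma$, and $T_{ihm}=-2\mu\sigma$ for all distinct $i,h,m$.

**Theorem 2.** *Assume equation 2.8. Let there be $n\ge6$ identically distributed sources with $\gamma\ne0$ and $0<\rho<\theta$.*

1. *The maximum of the limiting objective is*
$$\max_{O(n)}G=k\gamma^2\left[\frac{n\rho}3-\frac23(\theta-\rho)\min\Big\{\frac1n,\,n\sigma\Big\}\right].\tag{2.10}$$
2. *The maximizers of $G$ are exactly the matrices of type I if $\rho>\rho_n$, those of type II if $\rho<\rho_n$, and those of either type if $\rho=\rho_n$.*
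3. *As $N\to\infty$, all global maximizers of $\mathcal L_N$ approach this set. For large $N$, each of them satisfies*
$$r_{ij}^2\le\frac12+\frac1{n^2}\qquad\text{for all } i,j.\tag{2.11}$$

**Proof.** Equation 2.6 reads $3\sum_{i,j}r_{ij}^4=n+2S-D$. Since $G=k\gamma^2(\rho\sum r_{ij}^4-\frac23\theta S)$, we obtain

$$\frac{G}{k\gamma^2}=\frac{n\rho}3-\frac23(\theta-\rho)\,J,\qquad J=S+\frac D{4\mu}.\tag{2.12}$$

We must minimize $J$.

*Step 1: A linear identity for $T$.* Let $t_i=\sum_jr_{ij}$. Then $\sum_it_i^2=n$ and $\sum_mt_mr_{mj}=1$ for every $j$. It follows that $\sum_mT_{ihm}t_m$ equals 1 if $i=h$ and 0 otherwise. Multiply by $t_it_h$, and sum separately over $i=h$ and over $i\ne h$:

$$\sum_iT_{iii}t_i^3+\sum_{i\ne m}T_{iim}t_i^2t_m=n,\qquad 2\sum_{i\ne m}T_{iim}t_i^2t_m+\sum\nolimits'T_{ihm}t_it_ht_m=0.$$

Eliminating the common sum leaves only the entries that occur in $J$:

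$$\sum_iT_{iii}t_i^3-\frac12\sum\nolimits'T_{ihm}t_it_ht_m=n.\tag{2.13}$$

*Step 2: The lower bound.* Put $x_i=t_i^2/n$, so that $\mathbf x$ is a probability vector. The Cauchy-Schwarz inequality applied to equation 2.13 gives

$$J\ge\frac1{n\varphi(\mathbf x)},\qquad \varphi(\mathbf x)=\sum_ix_i^3+\mu e(\mathbf x),\qquad e(\mathbf x)=\sum\nolimits'x_ix_hx_m.\tag{2.14}$$

Let $\mu_n=(n+1)/(n-2)$, which is the value of $\mu$ at $\rho=\rho_n$. Expanding $(\sum_ix_i)^3=1$ yields

$$\varphi(\mathbf x)=1-\frac3{2(n-2)}\sum\nolimits'x_i(x_h-x_m)^2+(\mu-\mu_n)\,e(\mathbf x).\tag{2.15}$$

The displayed primed sum vanishes exactly when $\mathbf x$ is a vertex of the simplex or is uniform. Also, $e$ vanishes at the vertices and, by Maclaurin's inequality, is largest at the uniform vector.

Thus $\varphi$ is maximized exactly at the vertices if $\mu<\mu_n$, exactly at the uniform vector if $\mu>\mu_n$, and exactly at these two kinds of points if $\mu=\mu_n$. Its values there are $1$ and $1/(n^2\sigma)$, respectively. Hence

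$$J\ge\min\{1/n,\;n\sigma\}.\tag{2.16}$$

*Step 3: The cases of equality.* If $\mathbf x$ is a vertex, one row is $\pm n^{-1/2}(1,\dots,1)$. That row alone contributes $1/n$ to $S$, so $J=1/n$ holds exactly for type I.

If $\mathbf x$ is uniform, change row signs so that all $t_i=1$. Equality in Cauchy-Schwarz means that $T_{iii}=\sigma'$ and $T_{ihm}=-2\mu\sigma'$ for distinct indices, with one constant $\sigma'$. Equation 2.13 forces $\sigma'=\sigma$. This is type II, and every matrix of type II has $J=n\sigma$.

*Step 4: Type I exists.* Let $P$ be the Legendre polynomial of degree $n-2$, and set

$$Q(x)=(x^2-1)^2P''(x).$$

This polynomial has degree $n$ and real zeros. List them with multiplicity as $d_1,\dots,d_n$. Legendre's equation is $((x^2-1)P')'=(n-1)(n-2)P$. Differentiating it gives $(x^2-1)P'''+4xP''=n(n-3)P'$. Therefore

$$Q'=n(n-3)(x^2-1)P',\qquad Q'''=n(n-1)(n-2)(n-3)P'.\tag{2.17}$$

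The zeros $z_1,\dots,z_{n-3}$ of $P'$ are simple and lie in $(-1,1)$, so none is a zero of $Q$. Define vectors $\mathbf u_i$ by

$$u_i(j)=\frac1{z_i-d_j}.$$

Both $Q'$ and $Q'''$ vanish at $z_i$. Consequently

$$\sum_ju_i(j)=\frac{Q'}{Q}(z_i)=0,\qquad 2\sum_ju_i(j)^3=\left(\frac{Q'''}Q-\frac{3Q'Q''}{Q^2}+\frac{2Q'^3}{Q^3}\right)(z_i)=0.$$

For $i\ne h$, the entrywise product of $\mathbf u_i$ and $\mathbf u_h$ is $(\mathbf u_i-\mathbf u_h)/(z_h-z_i)$. In particular, these vectors are mutually orthogonal.

Add the constant vector. For each of the double zeros $\pm1$, add also the difference of the two coordinate vectors belonging to that zero. This gives $n$ mutually orthogonal vectors, and all but the constant one have zero sum of cubes. The entrywise product of any two distinct ones lies in their span, so it is orthogonal to all the others. After normalization, they form a matrix with $D=0$, which is of type I.

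*Step 5: Type II exists.* For $0<\psi<\pi$, put $\alpha=\tan(\psi/2)$ and

$$v_i(j)=\alpha+\cot\frac{\psi+\pi(j-i)}n,\qquad r_{ij}=\frac{\sin\psi}n\,v_i(j).\tag{2.18}$$

We use the standard sums

$$\sum_{j=1}^n\cot\frac{\psi+\pi j}n=n\cot\psi,\qquad \sum_{j=1}^n\csc^2\frac{\psi+\pi j}n=n^2\csc^2\psi .$$

They give $\sum_jv_i(j)=n/\sin\psi$ and $\sum_jv_i(j)^2=n^2/\sin^2\psi$. For $i\ne h$, the subtraction formula for the cotangent gives, entrywise,

$$v_iv_h=\alpha(v_i+v_h)+(v_h-v_i)\cot\frac{\pi(h-i)}n-(1+\alpha^2).\tag{2.19}$$

Summing over $j$ gives $2\alpha n/\sin\psi-n(1+\alpha^2)=0$. So $\mathbf R$ is orthogonal, with all $t_i=1$. Pairing equation 2.19 with a third row gives

$$T_{ihm}=-\frac{(1+\alpha^2)\sin^2\psi}{n^2}=-\frac{4\sin^2(\psi/2)}{n^2}\qquad(i,h,m\text{ distinct}).$$

For $n\ge6$ we have $2\mu\sigma<2/((n-1)(n-2))<4/n^2$. We may therefore choose $\psi$ with

$$\sin^2(\psi/2)=n^2\mu\sigma/2 .$$

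The matrix is circulant, so all $T_{iii}$ are equal, and equation 2.13 shows that they equal $\sigma$. The matrix is of type II. Together with equations 2.12 and 2.16, this proves parts 1 and 2.

*Step 6: The exact likelihood.* By lemma 1, $\varepsilon^{-2}(\mathcal L_N-nEf(Z))\to G$ uniformly. Every limit point of global maximizers of $\mathcal L_N$ therefore maximizes $G$.

If a row has an entry with $r_{ij}^2=x\ge1/2$, then

$$|\Gamma_i|\ge x^{3/2}-(1-x)^{3/2}\ge2x-1.\tag{2.20}$$

The second inequality holds because $u^3-v^3-(u^2-v^2)=(u-v)(1-u)(1-v)$ when $u^2+v^2=1$. For type I, it follows that all $r_{ij}^2\le1/2$. Type II is optimal only if $\mu\ge\mu_n$. In that case $\sigma\le1/n^2$, and so all $r_{ij}^2\le1/2+1/(2n^2)$. Equation 2.11 follows. ∎

**Remark 1.** When $n$ is a power of two, the Haar wavelet basis is also of type I. Indeed, the product of two distinct Haar functions is zero or a multiple of one of them. As $n\to\infty$ with $\mu$ fixed, the angle in step 5 tends to $\pi/2$, and $r_{ij}\to1/(\pi(j-i+\frac12))$ for fixed $j-i$. This is the kernel of the discrete Hilbert transform. Orthogonal matrices of Cauchy and cotangent form are classical (for the former, see Fasino, 2023). What is needed here is the choice of nodes and angle that attains equation 2.16.

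**Remark 2.** The collapse of most outputs does not require $N$ to be large compared with $n$. Apply equation 2.4 in one dimension to each $(\mathbf{RX})_i$. By Rosenthal's inequality, the moments of this variable are bounded uniformly in $n$ and $\mathbf R$. Hence $|\mathcal E_N|\le Cn\varepsilon^3$, with $C$ depending only on the model and the law of $X_1$.

Under the assumptions of theorem 2, equation 2.12 then gives $S\le1/n+C'n\varepsilon$ at every global maximizer, with $C'$ independent of $n$ and $N$. By equation 2.20, for any $\tau>0$, the fraction of outputs drawing more than $1/2+\tau$ of their power from one source is at most $(n^{-2}+C'\varepsilon)/(4\tau^2)$.

## 3 A Study of Symmetric and Skewed Model Densities

### 3.1 On the Models to Which the Breakpoint Applies.

Let $g$ be the standard gaussian density. The proof of Liu et al. (2004) uses the model

$$p(y)=g(y)\left(1+\frac{\nu^m}{24}H_4(y)\right).\tag{3.1}$$

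It is a strictly positive, nongaussian density exactly when $0<\nu^m<4$.

**Lemma 4.** *Every model 3.1 with $0<\nu^m<4$ satisfies equation 2.8.*

**Proof.** The model is symmetric, so $a=0$. Put $w=y^2-3$ and $b=24/\nu^m-6>0$. Up to a quadratic polynomial, $f=\log(w^2+b)$. We have $H_3=yw$ and $H_5=y(w^2-4w-6)$.

Under the probability measure $y^2g(y)\,dy$, the variable $w$ has density $\omega(w)\propto\sqrt{w+3}\,e^{-w/2}$ on $w>-3$. Let $q(w)=w(w^2-4w-6)$. Gaussian integration by parts gives

$$6k=\int\frac{w^2\,\omega(w)}{w^2+b}\,dw>0,\qquad 18\,l=\int_0^\infty\frac{\chi(x)}{x^2+b}\,dx,$$

where $\chi(x)=q(x)\omega(x)+q(-x)\omega(-x)$. Moreover, $\int_0^\infty\chi=E[H_3(Z)H_5(Z)]=0$.

Let $x_0=2+\sqrt{10}$. For $x>x_0$, we have $q(x)>0$ and $\omega(-x)=0$, so $\chi(x)>0$. For $0<x<x_0$, we have $q(x)<0$, so $\chi(x)<0$ whenever $q(-x)=x(6-4x-x^2)\le0$. In the remaining case, $z=4x/(6-x^2)$ lies in $(0,1)$, and

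$$\frac{|q(x)|}{q(-x)}=\frac{1+z}{1-z}>e^{2z}>e^x>\frac{\omega(-x)}{\omega(x)}.$$

Again $\chi(x)<0$. Therefore

$$18\,l=\int_0^\infty\chi(x)\left(\frac1{x^2+b}-\frac1{x_0^2+b}\right)dx<0.\qquad∎$$

So each of these models fails completely, in the sense of theorem 2, on some sources with matched kurtosis signs that are arbitrarily close to gaussian.

The model $f=-y^2/2-\log\cosh y+\text{const}$ also satisfies equation 2.8. To see this, write $\operatorname{sech}^2y=\int_0^\infty m(\xi)\cos(\xi y)\,d\xi$, where $m(\xi)=\xi/\sinh(\pi\xi/2)>0$. Then

$$24k=\int_0^\infty\xi^2m(\xi)e^{-\xi^2/2}d\xi>0,\qquad 72\,l=-\int_0^\infty\xi^4m(\xi)e^{-\xi^2/2}d\xi<0 .$$

For an explicit breakpoint, take $f=-y^2/2+e^{-y^2/2}+\text{const}$, which corresponds to the gaussian nonlinearity of Hyvärinen (1999). This density is a gaussian scale mixture and hence has positive kurtosis. Differentiating $Ee^{-(Z+x)^2/2}=2^{-1/2}e^{-x^2/4}$ gives $\theta=5/4$.

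Gamma sources have $\rho=3/2$, so this model separates them exactly when their common shape $N$ is large. Poisson sources have $\rho=1$. For $n\ge6$ Poisson sources of large common mean $N$, every global maximizer is close to type I. One output is then nearly the standardized total count, and no source is recovered.

### 3.2 On the Pairs of Models for Which One Bit Suffices.

We now allow skewed models and sources of both kurtosis signs. Let $p_+$ and $p_-$ be models with coefficients $(a_\pm,k_\pm,l_\pm)$, where $k_+>0>k_-$. Given $X_1,\dots,X_n$ with nonzero kurtoses, use $p_+$ on as many outputs as there are positive $\nu_j$, and use $p_-$ on the others. Call the pair *valid* if, for every $n$ and every such choice of the $X_j$, all global maximizers of $\mathcal L_N$ are signed permutations for large $N$.

**Theorem 3.** *A pair with $k_+>0>k_-$ is valid if and only if the following three conditions hold:*

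1. $|a_+|=|a_-|$;
2. $l_+=l_-$;
3. $a_+\ne0$ *or* $l_+\ge0$.

*For any other such pair, there are at most three sources for which, for large $N$, no signed permutation is a global maximizer.*

**Proof.** *Sufficiency.* Write $a=|a_\pm|$ and $l=l_\pm$. Let $\kappa_j=k_{\operatorname{sign}\nu_j}\nu_j>0$. Since $k_i\nu_j\le\kappa_j$ for every output $i$,

$$\Psi_0:=\sum_j\kappa_j-K\ge\sum_j\kappa_j\delta_j .$$

The zeros of $\Psi_0$ are the signed permutations that respect the kurtosis signs. If $a=0$ and $l\ge0$, equation 2.6 shows that lemma 2 applies with $\Psi=\Psi_0+l(\sum_j\gamma_j^2-S)$.

Suppose $a>0$. The inequality $|r|^3\le(r^2+r^4)/2$ gives

$$\Psi_1:=a\sum_j|\gamma_j|-A\ge\frac a2\sum_j|\gamma_j|\delta_j .$$

By equation 2.6, $0\le\sum_j\gamma_j^2-S\le C\Psi_1$ for a constant $C$. Put

$$M_N=\varepsilon a\sum_j|\gamma_j|+\varepsilon^2\sum_j(\kappa_j+l\gamma_j^2).$$

For large $N$,

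$$M_N-\varepsilon A-\varepsilon^2G\ge(\varepsilon-C|l|\varepsilon^2)\Psi_1+\varepsilon^2\Psi_0\ge\varepsilon^2(\Psi_0+\Psi_1).$$

The function $\Psi_0+\Psi_1$ vanishes at any permutation respecting the kurtosis signs, once the row signs are chosen to make every $a_i\Gamma_i\ge0$. At all of its zeros, equality holds above. Lemma 2 applies.

*Necessity.* Suppose that condition 1 or 2 fails, and that $(|a_+|,l_+)$ exceeds $(|a_-|,l_-)$ in lexicographic order. For small $\tau>0$, take three sources with

$$(\gamma_j,\nu_j)=(1,-\tau),\quad(0,2\tau),\quad(0,-\tau).$$

One output uses $p_+$, and two use $p_-$. Consider a signed permutation that sends source 1, with the better sign, to an output using $p_\pm$. There,

$$\varepsilon A+\varepsilon^2G=\varepsilon|a_\pm|+\varepsilon^2(l_\pm+O(\tau)).$$

Fix $\tau$ small enough. For large $N$, every best signed permutation for $\mathcal L_N$ then sends source 1 to $p_+$, leaving sources 2 and 3 with $p_-$. Rotating these two outputs by $\pi/4$ does not change any $\Gamma_i$, and it increases $K$ by $-k_-\tau/2>0$. By lemma 1, no signed permutation is a global maximizer for large $N$. For the opposite lexicographic order, negate the three kurtoses and exchange the roles of the models.

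Finally, if condition 3 fails, then $p_+$ satisfies equation 2.8. Part 2 of theorem 1 applies to two identically distributed sources with $0<\nu<\theta\gamma^2$. ∎

Valid symmetric pairs exist. For small $\tau>0$, take

$$f_\pm=-y^2/2\pm\tau\,(64e^{1/2}\cos y-e^2\cos2y)+\text{const}.$$

Here $a_\pm=l_\pm=0$ and $k_\pm=\pm2\tau$, and the model kurtoses are $\pm48\tau+O(\tau^2)$.

**Remark 3.** Model skewness can repair the failure in theorem 2. Add a term $\gamma^mH_3/6$ inside the parentheses of equation 3.1, with $0<\nu^m<4$. For small $\gamma^m\ne0$, the density stays positive and $k>0$ by continuity. Also $a\ne0$, because

$$\frac{\partial a}{\partial\gamma^m}=\frac1{36}E\left[\frac{H_3(Z)^2g(Z)}{p(Z)}\right]>0 .$$

The sufficiency proof, with this model on every output, shows that all sources with $\nu_j>0$ are separated at every global maximum for large $N$. With $\gamma^m=0$, this is false by lemma 4 and theorem 1.

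**Remark 4.** The extended infomax pair (Lee, Girolami, & Sejnowski, 1999) has $f_\pm=-y^2/2\mp\log\cosh y+\text{const}$. It is not valid, since $l_-=-l_+>0$. In fact, no other rule for choosing the bits can make this pair succeed on all sources.

Let $\theta$ be the breakpoint of $p_+$. Take two sources with $(\gamma,\nu)=(0,\theta/12)$ and two with $(\gamma,\nu)=(1,5\theta/6)$. At a signed permutation, source $j$ contributes $\pm k_+(\nu_j-\frac23\theta\gamma_j^2)$ to $G$, according to the model it meets. The best permutations therefore give $p_+$ to the skewed sources first.

If at least two outputs use $p_+$, both skewed sources receive it. Otherwise, both unskewed sources receive $p_-$. In each case, equation 2.7 shows that rotating that pair increases $G$. Thus, for every allocation of the two models to the four outputs, no global maximizer is separating for large $N$.

## 4 Conclusions

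For prewhitened sources in the central limit regime and smooth models, the exact population likelihood contains a squared-skewness term of the same order as the kurtosis objective of Liu et al. (2004). With their strictly positive supergaussian models, identically distributed sources are all separated when $\nu>\theta\gamma^2$, and none is separated when $0<\nu<\theta\gamma^2$ and $n\ge6$. In the latter range, the limiting maximization is solved exactly. A pair of models with correctly signed kurtosis weights supports one-bit matching for all such sources precisely when it meets the three conditions of theorem 3. We have not treated the boundary $\nu=\theta\gamma^2$, the full solution below the breakpoint for $n\le5$, or the question of which limiting maximizer is selected by higher-order terms.

## References

Amari, S., Chen, T., & Cichocki, A. (1997). Stability analysis of learning algorithms for blind source separation. *Neural Networks, 10*, 1345–1351.

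Bell, A., & Sejnowski, T. (1995). An information-maximization approach to blind separation and blind deconvolution. *Neural Computation, 7*, 1129–1159.

Cardoso, J.-F. (1997). Infomax and maximum likelihood for blind source separation. *IEEE Signal Processing Letters, 4*, 112–114.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing, 36*, 287–314.

Fasino, D. (2023). Orthogonal Cauchy-like matrices. *Numerical Algorithms, 92*, 619–637.

Forré, P. (2026). *Foundations of independent component analysis*. arXiv:2608.13229.

Ge, F., & Ma, J. (2010). Spurious solution of the maximum likelihood approach to ICA. *IEEE Signal Processing Letters, 17*, 655–658.

Götze, F., & Hipp, C. (1978). Asymptotic expansions in the central limit theorem under moment conditions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, 42*, 67–87.

Hyvärinen, A. (1999). Fast and robust fixed-point algorithms for independent component analysis. *IEEE Transactions on Neural Networks, 10*, 626–634.

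Hyvärinen, A., & Oja, E. (1998). Independent component analysis by general nonlinear Hebbian-like learning rules. *Signal Processing, 64*, 301–313.

Jin, D. (2026). *Local maxima of the entrywise ℓ4 norm on the orthogonal group*. arXiv:2607.12431.

Lee, T.-W., Girolami, M., & Sejnowski, T. J. (1999). Independent component analysis using an extended infomax algorithm for mixed subgaussian and supergaussian sources. *Neural Computation, 11*, 417–441.

Liu, Z.-Y., Chiu, K.-C., & Xu, L. (2004). One-bit-matching conjecture for independent component analysis. *Neural Computation, 16*, 383–399.

Ma, J., Liu, Z., & Xu, L. (2005). A further result on the ICA one-bit-matching conjecture. *Neural Computation, 17*, 331–334.

Mathis, H., & Douglas, S. C. (2002). On the existence of universal nonlinearities for blind source separation. *IEEE Transactions on Signal Processing, 50*, 1007–1016.

Xu, L. (2007). One-bit-matching theorem for ICA, convex-concave programming on polyhedral set, and distribution approximation for combinatorics. *Neural Computation, 19*, 546–569.

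Xu, L., Cheung, C. C., & Amari, S. (1998). Further results on nonlinearity and separation capability of a linear mixture ICA method and learned LPM. In C. Fyfe (Ed.), *Proceedings of the I&ANN'98* (pp. 39–45).
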